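# Identification of the moral graph of an acyclic Hawkes process with exponential links by a sign argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Dahlhaus, Eichler and Sandkühler that, for stationary mutually exciting point processes with an acyclic graph and exponential link functions, the conditional correlation graph equals the moral graph. The entries of the inverse spectral matrix are read in the time domain. There a direct connection contributes on one side of lag zero only, while a joint child contributes a positive amount at every lag, so the two cannot cancel. No Fourier transform of a link function has to be evaluated, and any number of joint children is covered at once. Of the exponential form, only positivity at large lags is used.

*Keywords:* Hawkes process; Conditional correlation graph; Moral graph; Inverse spectral matrix; Synaptic connectivity

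## 1. Introduction

Two neurons may fire in a correlated way because one drives the other, or merely because both are linked to further cells. The conditional correlation graph is meant to separate these situations. It joins two spike trains if they are still correlated after linear regression on all the others (Brillinger, 1996; Dahlhaus, 2000). To interpret it, one has to know how it is related to the directed graph of the connections. Dahlhaus et al. (1997) answered this question for the model of Hawkes (1971) with an acyclic graph and exponential link functions. Two neurons are joined exactly when one excites the other or both excite a third. In other words, the graph obtained is the moral graph.

Our purpose is to give a simpler proof of this theorem.

The difficulty is to show that the effects of a direct connection and of joint children never cancel. Dahlhaus et al. (1997) work in the frequency domain and treat parents of a joint child by two different arguments. If the parents are not connected, they evaluate the inverse spectral matrix at frequency zero. If they are connected, they insert the explicit transforms of the link functions, clear denominators, and exclude the resulting identity between products of polynomials and exponentials. This step is written out for a single joint child.

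We know of no other proof. Related results concern the opposite inclusion, namely that there are no edges outside the moral graph. Eichler et al. (2017) prove a Markov property of Hawkes processes with respect to the moral graph. Materassi and Salapaka (2012) and Fasen-Hartmann and Schenk (2025) prove corresponding inclusions for linear networks and for continuous-time series. For linear networks, cancellation is commonly set aside as pathological (Talukdar et al., 2020, Remark 1), although it can occur (Dimovska and Materassi, 2020).

Here we start from the same expression for the inverse spectral matrix as Dahlhaus et al. (1997). We then replace both of their arguments by one observation on the sign of a function at negative lags. Passing to the time domain is a familiar device: see the partial covariance densities of Eichler et al. (2003) and the inverse covariances used by Eichler (2006). That excitation should prevent cancellation was suggested by Mogensen (2019) for a different question, local independence along directed paths. Section 2 contains the proof. Section 3 extends it to nets with feedback and shows by two examples where the conclusion fails.

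## 2. The sign argument

Sections 2.1 and 2.2 supply the definitions and the standard reduction to the inverse spectral matrix. The new argument is in Section 2.3. We use the convolution and uniqueness theorems for Fourier transforms of integrable functions, and Hawkes' formula for the spectral matrix, which is rederived in Appendix A for completeness.

### 2.1. Mutually exciting point processes

Let $N=(N_1,\dots,N_K)$ be a stationary point process without simultaneous events, with mean intensities $0<p_A<\infty$ and conditional intensities

$$
\Lambda_A(t)=\mu_A+\sum_{B=1}^K\int_{s<t}\gamma_{AB}(t-s)\,dN_B(s). \tag{1}
$$

The link functions $\gamma_{AB}$ are nonnegative and integrable, and vanish for $u<0$. Functions that agree almost everywhere are identified. The links are *exponential* if

$$
\gamma_{AB}(u)=\alpha_{AB}\,e^{-\beta_{AB}(u-u_{AB})}\,1_{\{u\ge u_{AB}\}},
\qquad \alpha_{AB}\ge0,\quad \beta_{AB}>0,\quad u_{AB}\ge0. \tag{2}
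$$

The *real graph* has an arrow $B\to A$ whenever $\gamma_{AB}\not\equiv0$. A *joint child* of $A$ and $B$ is a vertex $C$ with $A\to C\leftarrow B$. The *moral graph* joins two distinct vertices if there is an arrow between them or if they have a joint child.

Let $G(\lambda)$ be the matrix with entries $G_{AB}(\lambda)=\int\gamma_{AB}(u)e^{-i\lambda u}\,du$. Throughout, $G(0)$ has spectral radius less than one. This is automatic if the real graph is acyclic, since then $G(0)^K=0$. As $|G_{AB}(\lambda)|\le G_{AB}(0)$, the series $\sum_{n\ge 0}G(\lambda)^n$ converges to the inverse of $I-G(\lambda)$.

The spectral matrix $f(\lambda)$ is $1/2\pi$ times the Fourier transform of the covariance measure of $N$. By Hawkes (1971),

$$
f(\lambda)=\frac1{2\pi}\,\{I-G(\lambda)\}^{-1}\,D\,\{I-G(\lambda)^*\}^{-1}, \tag{3}
$$

where $D=\operatorname{diag}(p_1,\dots,p_K)$ and $*$ denotes the conjugate transpose. Thus $f(\lambda)$ is positive definite, with inverse

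$$
g(\lambda)=2\pi\,\{I-G(\lambda)^*\}\,D^{-1}\,\{I-G(\lambda)\}. \tag{4}
$$

### 2.2. The conditional correlation graph

Fix $A\ne B$, put $S=\{A,B\}$, and let $R$ be the set of the other vertices. The *conditional correlation graph* joins $A$ and $B$ unless the partial cross-spectrum

$$
f_{AB|R}=f_{AB}-f_{AR}f_{RR}^{-1}f_{RB}
$$

vanishes at all frequencies. Terms involving $R$ are dropped if $R$ is empty.

This condition can be read off $g$ (Dahlhaus, 2000). Indeed, $fg=I$ gives $f_{SS}g_{SS}+f_{SR}g_{RS}=I$ and $f_{RS}g_{SS}+f_{RR}g_{RS}=0$. Eliminating $g_{RS}$ leaves

$$
(f_{SS}-f_{SR}f_{RR}^{-1}f_{RS})\,g_{SS}=I .
$$

An off-diagonal entry of an invertible $2\times2$ matrix is zero exactly when the same entry of its inverse is zero. Hence $A$ and $B$ are joined if and only if $g_{AB}\not\equiv0$.

### 2.3. The identification of the moral graph

By Eq. (4) and the convolution theorem, $g_{AB}/2\pi$ is the Fourier transform of the integrable function

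$$
k_{AB}(u)=\sum_{C=1}^K\frac1{p_C}\int\gamma_{CA}(t)\,\gamma_{CB}(t+u)\,dt\;-\;\frac{\gamma_{AB}(u)}{p_A}\;-\;\frac{\gamma_{BA}(-u)}{p_B}. \tag{5}
$$

By the uniqueness theorem, $A$ and $B$ are therefore joined if and only if $k_{AB}\not\equiv0$.

Now let the real graph be acyclic and the links exponential. There cannot be arrows in both directions between $A$ and $B$, so we may name the two vertices such that $\gamma_{BA}\equiv0$.

*If $A$ and $B$ have a joint child $C$, then $k_{AB}(u)>0$ for every $u<0$.* For such $u$ nothing is subtracted in Eq. (5), all integrands are nonnegative, and the integrand belonging to $C$ is positive for all large $t$. So $A$ and $B$ are joined.

*If they have no joint child, then $k_{AB}=-\gamma_{AB}/p_A$.* So they are joined exactly when there is an arrow between them.

This completes the proof of the theorem. Eq. (2) entered only through the words "positive for all large $t$", which gives its second sentence.

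**Theorem:** *For a stationary process (1) with positive mean intensities, an acyclic real graph and exponential links (2), the conditional correlation graph and the moral graph have the same edges. The same holds if (2) is replaced by the weaker condition that every nonzero link function is positive at all sufficiently large lags.*

## 3. Examples

The weaker condition admits the usual models of a synaptic response, such as the alpha function $ue^{-\beta u}$ and the difference $e^{-\beta u}-e^{-\beta' u}$ with $0<\beta<\beta'$. It also admits integrable power laws. Shapes and delays may differ from one connection to the next.

Next, consider nets with feedback. Suppose that $G(0)$ has spectral radius less than one and that every nonzero link is positive at all large lags. In place of acyclicity, suppose that for each pair $A\neq B$ one of the two links, say $\gamma_{BA}$, vanishes on some interval $(0,\varepsilon)$. Then nothing is subtracted in Eq. (5) for $-\varepsilon<u<0$, so a joint child makes $k_{AB}$ positive on that interval. Without a joint child, $k_{AB}$ is a sum of two nonpositive terms and vanishes only if both links do. The two graphs therefore agree again. This covers self-excitation, loops of length three or more, and reciprocal connections of which at least one has a positive delay.

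In the two remaining examples an edge is lost. Both have three vertices $A,B,C$, and links not listed are zero. The stationary processes exist because the spectral radius is less than one (Brémaud and Massoulié, 1996). In both, the equation $p=\mu+G(0)p$ gives $(p_A,p_B,p_C)=(1,1,3)$.

First, the condition at large lags cannot simply be dropped. Take $(\mu_A,\mu_B,\mu_C)=(\tfrac23,1,1)$ and

$$
\gamma_{CA}=1_{[0,1]},\qquad \gamma_{CB}=1_{[1,2]},\qquad \gamma_{AB}(u)=\tfrac13\max\{1-|u-1|,\,0\}.
$$

The sum in Eq. (5) equals $\gamma_{AB}(u)$, so $k_{AB}\equiv0$, although the real graph is acyclic and contains $B\to A$. Everything in Sections 2.1 and 2.2 holds for this process, so those sections by themselves do not exclude cancellation.

Second, exponential links can cancel at a reciprocal connection without delay. Take $(\mu_A,\mu_B,\mu_C)=(\tfrac56,\tfrac56,1)$ and, for $u\ge0$,

$$
\gamma_{CA}(u)=\gamma_{CB}(u)=e^{-u},\qquad \gamma_{AB}(u)=\gamma_{BA}(u)=\tfrac16e^{-u}.
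$$

The spectral radius is $1/6$. The sum in Eq. (5) equals $\tfrac16e^{-|u|}$, and each of the two direct connections removes one side of it. Again $k_{AB}\equiv0$.

## 4. Concluding remarks

The theorem rests on one contrast: a connection acts only forward in time, whereas a joint child couples its parents at lags of both signs.

The frequency domain proof can also be extended to several joint children. For exponential links, the direct term in $g_{AB}$ has exact order $1/\lambda$ as $\lambda\to\infty$, and each child contributes $O(1/\lambda^2)$. That route still needs the explicit transforms, and it still needs a second argument at frequency zero for unconnected parents. The sign argument needs neither, and it never asks whether the parents of a joint child are connected.

Our results concern the exact spectra of a fully observed excitatory net. They give no bound on the recording time needed to detect an edge. They also do not cover inhibition, where the contributions of different children may have opposite signs.

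## Appendix A

We derive Eq. (3) by the martingale method, as in Bacry et al. (2012). For $\varphi=(\varphi_1,\dots,\varphi_K)'$ with real components in $L^1\cap L^2$, put

$$
X(\varphi)=\sum_A\int\varphi_A\,(dN_A-p_A\,dt),\qquad
M(\varphi)=\sum_A\int\varphi_A\,(dN_A-\Lambda_A\,dt).
$$

Since there are no simultaneous events and $E\Lambda_A=p_A$, the isometry for compensated counting processes (Andersen et al., 1993, Section II.4) gives

$$
\operatorname{cov}\{M(\varphi),M(\tilde\varphi)\}=\sum_Ap_A\int\varphi_A\tilde\varphi_A\,dt .
$$

Subtracting expectations in Eq. (1) and using Fubini's theorem, we find $M(\varphi)=X(\varphi-T\varphi)$, where

$$
(T\varphi)_B(s)=\sum_A\int\gamma_{AB}(t-s)\,\varphi_A(t)\,dt,
\qquad \widehat{T\varphi}=G^*\hat\varphi .
$$

Here $\hat\varphi(\lambda)=\int\varphi(t)e^{-i\lambda t}dt$. Given $\psi$ in $L^1\cap L^2$, let $\varphi=\sum_{n\ge0}T^n\psi$. The sum is finite for an acyclic graph. In general it converges in $L^1$ and $L^2$, by Young's inequality and the condition on the spectral radius. Then $X(\psi)=M(\varphi)$ and $\hat\varphi=(I-G^*)^{-1}\hat\psi$. Parseval's formula now yields

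$$
\operatorname{cov}\{X(\psi),X(\tilde\psi)\}
=\frac1{2\pi}\int\hat\psi^{\,*}\,(I-G)^{-1}D\,(I-G^*)^{-1}\,\hat{\tilde\psi}\;d\lambda .
$$

Expanding the two inverses in geometric series shows that the matrix under the integral is the Fourier transform of a finite matrix-valued measure. Since $\psi$ and $\tilde\psi$ are arbitrary, this measure is the covariance measure of $N$, which proves Eq. (3).
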